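# Self-Optimising Sequences Need Not Yield Self-Optimising Policies in Infinite Ergodic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Legg and Hutter showed that in finite ergodic Markov decision processes (MDPs) a horizon-dependent sequence of learning policies can be replaced by one self-optimising policy. We determine how far this step extends to countable state spaces with rewards in $[0,1]$. Suppose that after $k$ cycles a known policy can return to the initial state in time of order $d(k)\ge k$. Suppose also that for each $m$ a known policy keeps the regret within $O(R(m))$ throughout the first $m$ cycles. For all non-decreasing $d$ and $R$, with $R$ unbounded and sublinear, we find the exact worst-case loss in expected long run average reward of the best single policy. For $d(k)=k^a$ and $R(m)=m^b$ it equals $\ln a/\ln(a/b)$. When the mean return time is linear the loss is zero, but a regret of $m^b$ deteriorates in the worst case to order $m/\ln m$. The lower bounds use deterministic ergodic MDPs with three actions.

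## 1 Introduction

In an ergodic environment one might expect it to matter little whether an agent is told its lifetime. An agent which outlives its plan can always go back to the start and adopt a longer one.

For finite ergodic MDPs this expectation is borne out. Hutter [2, Theorem 8] gave one policy for each horizon $m$, with regret $O(m^{2/3})$. Legg and Hutter [4, Section 7] observed that such a sequence does not by itself supply a self-optimising policy, and their main theorem constructs one.

Their definition of ergodicity also applies to infinite state spaces. We show that there the passage from a sequence to a single policy can fail, and we compute its cost. Two rates govern the answer: the time $d(k)$ needed to return to the start after $k$ cycles, and the regret $R(m)$ of the policy designed for horizon $m$. We assume that one return policy serves the whole class of environments, and that the regret bound holds at all times up to the horizon. Under these assumptions we prove the following.

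- For non-decreasing rates with $d(k)\ge k$ and $R$ unbounded and sublinear, the worst-case loss of the best single policy is exactly the number $\lambda(d,R)$ of Definition 4.1 (Theorem 8.1). Quadratic return time together with Hutter's rate $m^{2/3}$ gives $\ln2/\ln3\approx0.63$.
- This loss vanishes if and only if every fixed iterate of $2d$, applied to $R(m)$, is eventually at most $m$ (Corollary 8.2).
- For linear mean return time, a series test determines which regret bounds a single policy can achieve (Theorem 7.1).

We also treat sequences for which no rate is known, but whose long run values approach the optimum. For these, sublinear return time suffices and linear return time does not (Theorem 7.2).

The closest later work is that of Ryabko and Hutter [9]. They obtain an almost surely self-optimising policy for countable classes of value-stable environments, in which $k$ cycles of mistakes cost $o(k)$. They also show that a linear cost can defeat all deterministic policies. Leike et al. [5] obtain sublinear expected regret for countable classes under another recoverability condition. Our main positive result starts from a given sequence, but it allows uncountable classes and superlinear recovery costs.

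Other gaps between finite and infinite horizons are known. In dynamic programming the limit of the finite horizon values can exceed the long run value [7]. In non-ergodic MDPs an irreversible choice can separate success with high probability from almost sure success [8]. Our main examples have neither feature: no choice is irreversible, and an informed agent earns the maximal reward in every cycle. The value of knowing the horizon in bandit problems, where restarting is free, is studied in [1] and [10].

We write $\mathbb N=\{1,2,\dots\}$, and intervals of cycles consist of integers. Constants in $O(\cdot)$ may depend on the environment unless we say otherwise.

## 2 Markov Decision Processes

**2.1 Definition.** An **MDP** $\mu$ consists of a countable state space, an initial state called **home**, a finite action space, time-independent transition probabilities, and a reward in $[0,1]$ for each state and action. In each cycle the agent acts, and then sees its reward and the new state. A **policy** chooses actions as a function of the history and of an independent random seed. The members of a **class** share their action space and home, and draw their states from a common countable alphabet.

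**2.2 Definition.** Following [4], an MDP is **ergodic** if some policy almost surely visits each of its states infinitely often.

Ergodicity does not say how long it takes to get home, so we measure this separately. Fix a stationary policy $\eta$. If a policy $\sigma$ is followed for $k$ cycles and $\eta$ thereafter, let $\tau_k\ge0$ be the number of further cycles until the agent is at home.

**2.3 Definition.** Let $d:\mathbb N\to\mathbb N$ be non-decreasing. A class has **recovery $d$** if there is one $\eta$ such that, in every member $\mu$,

$$p_\mu(z):=\sup_{\sigma}\sup_{k\ge1}\Pr\big(\tau_k>z\,d(k)\big)\longrightarrow0\qquad\text{as }z\to\infty .$$

It has **linear mean recovery** if there is one $\eta$ such that $\sup_\sigma\mathbf E\tau_k=O(k)$ in every member.

A class of finite ergodic MDPs has recovery $d\equiv1$, with $\eta$ acting uniformly at random. If in each member the mean time between visits home is bounded over all policies, then the class has linear mean recovery. This is because $\tau_k$ is at most the total length of the first $k$ excursions.

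## 3 Expected Value

**3.1 Definition.** Let $V_t^{\pi\mu}$ be the expected total reward of $\pi$ in the first $t$ cycles of $\mu$. The **optimal value**, **regret** and **loss** are

$$v(\mu):=\sup_\pi\liminf_{t\to\infty}\frac{V_t^{\pi\mu}}t,\qquad \Delta_t^{\pi\mu}:=t\,v(\mu)-V_t^{\pi\mu},\qquad \operatorname{loss}(\pi,\mu):=\limsup_{t\to\infty}\frac{\Delta_t^{\pi\mu}}t .$$

A policy is **self-optimising** for a class if its loss is zero in every member.

For finite ergodic MDPs, and whenever $v(\mu)=1$, zero loss means that the expected average reward converges to $v(\mu)$, as in [4].

**3.2 Definition.** Policies $\pi_1,\pi_2,\dots$ form a **sequence of regret $R$** for a class if each member $\mu$ has a constant $C_\mu\ge0$ such that

$$\Delta_t^{\pi_m\mu}\le C_\mu R(m)\qquad\text{for all }0\le t\le m .$$

They form an **approximating sequence** if $\operatorname{loss}(\pi_j,\mu)\to0$ as $j\to\infty$ in every member.

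Asking for the bound at every $t\le m$ strengthens our examples and is a hypothesis of our positive results. It follows from the bound at $t=m$ when $v(\mu)=1$, since the regret is then non-decreasing. The same holds in a finite ergodic MDP, where the Bellman equation shows that the regret can decrease by at most a constant.

## 4 Analysis of Restart Schedules

This section defines and evaluates the number which will turn out to be the loss. Only the statements are needed later.

A **pair of rates** consists of non-decreasing functions $d,R:\mathbb N\to\mathbb N$ with

$$d(k)\ge k,\qquad R(m)\to\infty,\qquad R(m)/m\to0 .$$

A **schedule** is a function $\nu:\mathbb N\to[0,\infty)$, and we write $\nu[s,t]:=\sum_{u=s}^t\nu(u)$.

One may think of $\nu(u)$ as the expected number of restarts at time $u$. A restart near time $k$ spoils the average until about time $d(k)$, so $[k,d(k)]$ should carry little mass. Preparation lasting $R(m)$ cycles is good only until time $m$, so $[R(m),m]$ should carry a lot.

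**4.1 Definition.** For $K\in\mathbb N$, a number $c\ge0$ is **$K$-feasible** if some schedule satisfies

$$\limsup_{k\to\infty}\nu[k,Kd(k)]\le c,\qquad \liminf_{m\to\infty}\nu[KR(m),m]\ge1-c. \tag{1}$$

The **price** $\lambda(d,R)$ is the infimum of the numbers which are $K$-feasible for every $K$.

Any number larger than a $K$-feasible number is $K$-feasible. The zero schedule shows that $\lambda(d,R)\le1$.

**4.2 Lemma.** *One schedule satisfies (1) with $c=\lambda(d,R)$ for all $K$ simultaneously.*

**Proof.** Write $\lambda=\lambda(d,R)$. For each $j$ there are a schedule $\nu_j$ and a threshold $t_j$ such that

$$\nu_j[k,jd(k)]\le\lambda+2/j,\qquad \nu_j[jR(m),m]\ge1-\lambda-2/j\qquad(k,m\ge t_j).$$

Choose integers $1\le a_1<a_2<\cdots$ with $a_i\ge\max_{j\le2i+2}t_j$, $a_{i+1}>i\,d(a_i)$ and $R(a_{i+1})\ge a_i$. Let $\nu=0$ below $a_1$. On the block $I_i:=[a_i,a_{i+1}-1]$ put

$$\nu:=\frac1i\sum_{j=i+1}^{2i}\nu_j .$$

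For any interval $W\subseteq I_i\cup I_{i+1}$ we then have

$$\frac1{i+1}\sum_{j=i+2}^{2i}\nu_j(W)\le\nu(W)\le\frac1i\sum_{j=i+1}^{2i+2}\nu_j(W).$$

Fix $K$ and let $i\ge K$. If $k\in I_i$, then $W=[k,Kd(k)]$ lies in these two blocks, and each $\nu_j(W)$ on the right is at most $\lambda+2/i$. If $m\in I_{i+1}$, then $W=[KR(m),m]$ lies in these two blocks, and each $\nu_j(W)$ on the left is at least $1-\lambda-2/i$. Letting $i\to\infty$ gives (1). □

**4.3 Lemma.** *Let $D:=2d$, and let $D^j$ denote its $j$-fold iterate. Then $\lambda(d,R)=0$ if and only if*

$$\text{for every }j,\qquad D^j(R(m))\le m\quad\text{for all sufficiently large }m. \tag{2}$$

**Proof.** Suppose that $D^j(R(m))>m$ for some $j$ and infinitely many $m$. For these $m$, the interval $[2R(m),m]$ is covered by the $j$ intervals $[s,2d(s)]$ with $s=D^i(R(m))$, $0\le i<j$. Every $2$-feasible $c$ therefore satisfies $1-c\le jc$, and so $\lambda\ge1/(j+1)$.

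Now assume (2). The points $b_i:=D^i(1)$, $i\ge0$, increase strictly. As $D$ is non-decreasing, every interval $[s,D^j(s)]$ contains either $j$ or $j+1$ of them. Note also that $D^K(k)\ge Kd(k)\ge Kk$.

Fix $K$ and $j$, and give each $b_i$ mass $1/j$. Then $\nu[k,Kd(k)]\le(K+1)/j$. For large $m$ we have

$$D^j(KR(m))\le D^{j+K}(R(m))\le m,$$

and so $\nu[KR(m),m]\ge1$. Since $j$ is arbitrary, every $c>0$ is $K$-feasible. □

Condition (2) holds for linear $d$ and every $R$. It also holds for $d(k)=k^{1+o(1)}$ with $R(m)=O(m^b)$, $b<1$, and for polynomial $d$ with $R(m)=m^{o(1)}$. The next lemma gives values strictly between $0$ and $1$.

**4.4 Lemma.** *Let $G$ be non-decreasing with $G(k+1)-G(k)\to0$. Suppose there are $\alpha,\beta\in(0,\infty)$ such that, for every $K$,*

$$G(Kd(k))-G(k)\to\alpha,\qquad G(m)-G(KR(m))\to\beta .$$

*Then $\lambda(d,R)=\alpha/(\alpha+\beta)$.*

**Proof.** The schedule $\nu(u):=(G(u+1)-G(u))/(\alpha+\beta)$ gives the upper bound.

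Conversely, let $\nu$ satisfy (1) with $K=1$ and $c<1$. Partition $\mathbb N$ into consecutive intervals of the form $[k,d(k)]$. The number of these that meet $[1,t]$ is $(1+o(1))G(t)/\alpha$, so

$$\limsup_{t\to\infty}\nu[1,t]/G(t)\le c/\alpha .$$

Next start at $m=t$ and repeatedly replace $m$ by $R(m)-1$, stopping below a large fixed threshold. The intervals $[R(m),m]$ obtained are disjoint. Given $\delta>0$, we can choose the threshold so that each has mass at least $1-c-\delta$ and each step lowers $G$ by at most $\beta+\delta$. Hence

$$\liminf_{t\to\infty}\nu[1,t]/G(t)\ge(1-c)/\beta .$$

The two bounds give $c\ge\alpha/(\alpha+\beta)$. □

**4.5 Corollary.** *If $d(k)=\lceil k^a\rceil$ and $R(m)=\lceil m^b\rceil$, where $a\ge1$ and $0<b<1$, then*

$$\lambda(d,R)=\frac{\ln a}{\ln(a/b)} .$$

*Moreover, for every non-decreasing unbounded $R(m)=o(m)$ there is a $d$ with $\lambda(d,R)=1$.*

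**Proof.** For $a>1$ take $G(k)=\ln\ln(k+2)$, which gives $\alpha=\ln a$ and $\beta=\ln(1/b)$. For $a=1$ use Lemma 4.3.

For the last claim, let $d$ grow so fast that $[k,d(k)]$ contains $k$ disjoint intervals of the form $[R(m),m]$. No $c<1$ is then $1$-feasible. □

## 5 A Randomised Restarting Policy

We now turn a schedule into a policy. The rounding used is systematic sampling [6], and giving a doubling scheme a random offset is a familiar device in online search [3].

**5.1 Definition.** Let $\nu$ have infinite total mass, and put $F(t):=\nu[1,t]$. The policy $\pi^\nu$ draws $U$ uniformly from $[0,1)$, once. Its **episodes** are the maximal intervals of cycles on which $\lfloor F(t)+U\rfloor$ is constant. In the episode $[k,m]$ it follows $\eta$ until it is at home, and then runs $\pi_m$ afresh for whatever remains of the episode.

**5.2 Theorem.** *Let $(d,R)$ be a pair of rates. Every class with recovery $d$ and a sequence of regret $R$ admits a policy $\pi$ such that, in every member,*

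$$\liminf_{t\to\infty}V_t^{\pi\mu}/t\ge\big(1-\lambda(d,R)\big)\,v(\mu).$$

**Proof.** We may assume that $\lambda:=\lambda(d,R)<1$. The schedule $\nu$ of Lemma 4.2 then has infinite mass, and we take $\pi=\pi^\nu$. Fix $\mu$, an integer $K\ge4$ and $0<\delta<1-\lambda$.

Let $[k,m]$ be the episode containing cycle $t$, and let $\phi$ be the fractional part of $F(t)+U$. This is uniform on $[0,1)$. Since $F(k)>F(t)-1$, we have $k\to\infty$ as $t\to\infty$, uniformly in $U$. Once $k\ge2$, the definition of an episode gives

$$\nu[k,t]>\phi,\qquad \nu[t+1,m]<1-\phi .$$

For large $t$, Equation (1) gives

$$\nu[k,Kd(k)]\le\lambda+\delta,\qquad \nu[KR(m),m]\ge1-\lambda-\delta .$$

Comparing these inequalities, we see that whenever $\phi>\lambda+\delta$,

$$t>Kd(k)\qquad\text{and}\qquad t\ge KR(m). \tag{3}$$

Condition on such a value of $U$, which fixes $k$ and $m$. By (3), fewer than $t/K$ cycles precede the episode. Also $t/\sqrt K>\sqrt K\,d(k-1)$. Thus the agent gets home within $t/\sqrt K$ cycles of the start of the episode, except with probability at most $p_\mu(\sqrt K)$.

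When it does, $\pi_m$ runs for $s$ cycles up to time $t$, where $t(1-1/K-1/\sqrt K)\le s\le m$. Given the history at the arrival home, the expected reward of these cycles is at least

$$s\,v(\mu)-C_\mu R(m)\ge s\,v(\mu)-C_\mu t/K .$$

All other rewards are non-negative. Averaging over $U$, we obtain

$$\liminf_{t\to\infty}\frac{V_t^{\pi\mu}}t\ge(1-\lambda-\delta)\left(v(\mu)-\frac{1+C_\mu}K-\frac1{\sqrt K}-p_\mu(\sqrt K)\right).$$

The policy depends on neither $K$ nor $\delta$, so we may let $K\to\infty$ and $\delta\to0$. □

## 6 A Family of Ergodic MDPs

The policy $\pi^\nu$ discards all it has learned at each restart. We now construct environments in which no use of memory improves on its guarantee.

Reward is earned by advancing along a road whose gates require passwords. The passwords can be read in a library next to home, but the way back from the road is long.

**6.1 Definition.** Fix a pair of rates. For $L\in\mathbb N$ and $\theta\in\{0,1\}^{\mathbb N}$, place gate $i$ at position

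$$q_i:=i+\min\{m\in\mathbb N:LR(m)\ge i\}.$$

The deterministic MDP $\mu_{L,\theta}$ has actions $0,1,2$. Besides home it has library cells, road cells and corridor cells, each kind indexed by $\mathbb N$. The name of library cell $i$ displays $(i,q_i,\theta_i)$. Other names display only the kind and index of the cell.

- At home, action $0$ leads to library cell $1$, action $1$ leads to road cell $1$, and action $2$ stays at home.
- At library cell $i$, action $2$ leads home and the other actions lead to library cell $i+1$.
- At road cell $p$, the actions $0$ and $1$ lead to road cell $p+1$, except that only $\theta_i$ does so when $p+1=q_i$. Every other action leads to corridor cell $Ld(p)$.
- At corridor cell $j$, every action leads to corridor cell $j-1$, where cell $0$ means home.

Entering a road cell pays $1$. All other rewards are $0$.

**6.2 Lemma.** *Each $\mu_{L,\theta}$ is ergodic and has a stationary policy which earns $1$ in every cycle. The class of all $\mu_{L,\theta}$ has recovery $d$, and has a sequence with $\Delta_t^{\pi_m\mu_{L,\theta}}\le LR(m)+2$ for all $t\le m$.*

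**Proof.** Every state can be reached from every other, so one policy can visit them all infinitely often. Taking the road and giving the right passwords earns $1$ in every cycle. If $\eta$ always plays $2$, then $\tau_k\le Ld(k)+1$.

If $q_i\le m$ then $i\le LR(m)$. Let $\pi_m$ read the library until it sees some $q_i>m$, go home, and then take the road using the passwords it has read. At most $LR(m)+2$ of its first $m$ cycles are unrewarded. □

A **trip** starts in a cycle in which the agent enters road cell $1$, and lasts until it leaves the road. Its **length** $\ell$ is the number of road cells it enters. All reward is earned on trips. A trip of finite length $\ell$ is followed by at least $Ld(\ell)\ge L\ell$ unrewarded cycles.

Let $B_T$ be the event that some trip starting in the first $T$ cycles reaches road cell $q_{2T}$. Given $L$ and a policy, call $\theta$ **typical** if $\Pr(B_T)\to0$ in $\mu_{L,\theta}$.

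**6.3 Lemma.** *For every $L$ and every policy, almost every $\theta$ is typical, with respect to fair coin tossing.*

**Proof.** Fix the seed of the policy and the bits $\theta_1,\dots,\theta_T$. These determine the first $T$ cycles, since neither library cell $i$ nor gate $i$ can be met before cycle $i$.

On $B_T$ the trip in question is under way after cycle $T$, with gates $T+1,\dots,2T$ still ahead. For as long as it continues, the perceptions do not depend on the remaining bits, and so neither do the actions. At most one value of $(\theta_{T+1},\dots,\theta_{2T})$ therefore leads to $B_T$.

It follows that the average of $\Pr(B_T)$ over $\theta$ is at most $2^{-T}$. Hence $\sum_T\Pr(B_T)<\infty$ for almost every $\theta$. □

For typical $\theta$ all trips are almost surely finite, so the realised average reward has lower limit at most $1/L$. In particular a deterministic policy has loss at least $1-1/L$. Thus both the randomisation and the use of expected reward are essential in Theorem 5.2.

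The next lemma extracts a schedule from an arbitrary policy.

**6.4 Lemma.** *Let $K\ge1$ and $n\ge2$ be integers, and put $L:=4n^2K$. Let $\theta$ be typical for a policy $\pi$, and write $\Delta_T$ for its regret in $\mu_{L,\theta}$. There is a schedule $\nu$ such that, for every $k$, we have $\nu[k,Kd(k)]\le1$ and*

$$\Big(1-\frac1n\Big)\,\nu[k,Kd(k)]\le\frac{\Delta_T}T\qquad\text{where }T=Ld(k), \tag{4}$$

*and such that, as $m\to\infty$,*

$$\nu[KR(m),m]\ge1-\frac{\Delta_T}T-\frac2n-o(1)\qquad\text{where }T=2nKR(m). \tag{5}$$

**Proof.** Call a trip **long** if its length $\ell$ is finite and it starts no later than cycle $n\ell$. Let $\nu(u)$ be the expected number of long trips with $\lceil\ell/2\rceil=u$. This is finite, as all such trips start by cycle $2nu$.

To prove (4), consider a long trip counted in $\nu[k,Kd(k)]$. It has $k\le\ell\le2Kd(k)$, so it earns its last reward by cycle

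$$(n+1)\ell\le4nKd(k)=T/n .$$

The next $Ld(\ell)\ge T$ cycles are unrewarded. Consequently there is at most one such trip, and $\nu[k,Kd(k)]$ is the probability that it exists. When it does, the first $T$ cycles earn at most $T/n$. This gives (4).

To prove (5), consider the trips that start in the first $T$ cycles. Each of them except the last is followed, within those cycles, by at least $L$ unrewarded cycles per unit of its length. The lengths of these earlier trips therefore total at most $T/L\le T/n$.

Suppose that the first $T$ cycles earn more than $2T/n$, and that $B_T$ does not occur. The last trip then has length

$$2KR(m)=T/n<\ell<q_{2T}.$$

Since $2T\le LR(m)$, we have $q_{2T}\le2T+m$, which is at most $2m$ for large $m$. The trip starts by cycle $T<n\ell$, so it is long, and $\lceil\ell/2\rceil\in[KR(m),m]$. Therefore

$$1-\frac{\Delta_T}T\le\frac2n+\Pr(B_T)+\nu[KR(m),m].$$

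As $m\to\infty$ we have $T\to\infty$, and so $\Pr(B_T)\to0$. □

## 7 Convergence of Expected Average Value under Linear Recovery

With linear recovery the price is zero. The speed of convergence can nevertheless be almost entirely lost.

**7.1 Theorem.** *Let $R:\mathbb N\to\mathbb N$ be non-decreasing, unbounded and $o(m)$. Let $\varepsilon_t>0$ be non-increasing with limit $0$. The following are equivalent.*

*(a) Every class with linear mean recovery and a sequence of regret $R$ admits a policy whose regret is $O(\varepsilon_1+\dots+\varepsilon_t)$ in each member.*

*(b) $\displaystyle\liminf_{m\to\infty}\sum_{t=R(m)}^m\frac{\varepsilon_t}t>0$.*

*The equivalence also holds with (a) restricted to classes of deterministic ergodic MDPs.*

**Proof.** Assume (b). Put $\nu(t):=A\varepsilon_t/t$, with $A$ chosen so that $\nu[R(m),m]\ge1$ for all large $m$, and follow $\pi^\nu$.

Let $[k,m]$ be the episode containing a large $t$. Since $\nu[k+1,m]<1$, we must have $R(m)\le k$. Conditional on $U$, the regret at time $t$ is therefore at most

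$$(k-1)+\mathbf E(\tau_{k-1}\mid U)+C_\mu R(m)=O(k),$$

where $\tau_0=0$. An episode starts in cycle $j\ge2$ with probability at most $\nu(j)$. Hence

$$\mathbf Ek\le1+\sum_{j\le t}j\,\nu(j)=1+A\sum_{j\le t}\varepsilon_j,$$

which proves (a).

For the converse take $d(k)=k$, $K=2$, $n=4$ and $L=128$. The class of all $\mu_{L,\theta}$ has linear mean recovery. Put $\bar\varepsilon_t:=(\varepsilon_1+\dots+\varepsilon_t)/t$, which is non-increasing with limit $0$. Suppose that some policy has $\Delta_t\le Ct\bar\varepsilon_t$ at some typical $\theta$. Lemma 6.4 gives

$$\nu[k,2k]\le2C\bar\varepsilon_k,\qquad \nu[2R(m),m]\ge\tfrac12-o(1).$$

Cover $[2R(m),m]$ by the intervals $[k,2k]$ with $k=2^iR(m)\le m$ and $i\ge1$. For even $k$ we have $\bar\varepsilon_k\le2\sum_{k/2<t\le k}\bar\varepsilon_t/t$. Using this, and then $\sum_{t\ge j}t^{-2}\le2/j$, we obtain

$$\frac12-o(1)\le4C\sum_{t=R(m)}^m\frac{\bar\varepsilon_t}t\le8C\,\bar\varepsilon_{R(m)}+8C\sum_{t=R(m)}^m\frac{\varepsilon_t}t .$$

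The first term on the right tends to zero, so (b) holds. □

For $R(m)=\lceil m^b\rceil$ with $0<b<1$, the choice $\varepsilon_t=1/\ln(t+1)$ shows that regret $O(t/\ln t)$ is attainable. No policy has regret $o(t/\ln t)$ at a typical $\theta$ in the example. Otherwise the converse argument would apply to $\varepsilon_t=1/t+\sup_{s\ge t}\Delta_s/s$, for which the sums in (b) tend to zero.

Legg and Hutter describe the earlier result as giving policies whose long run rewards increase to the optimum. This is an approximating sequence, and it comes with no rate. For such sequences linear recovery is already too slow. The first part of the next theorem adapts the alternation of exploration and exploitation in [4].

**7.2 Theorem.**

*(i) A class with recovery $d(k)=o(k)$ and an approximating sequence admits a self-optimising policy.*

*(ii) There is a class of deterministic ergodic MDPs with three actions and recovery $d(k)=k$ which admits no self-optimising policy, although for every $j$ one stationary policy has loss $2^{-j}$ in all its members.*

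**Proof.** (i) Choose integers $n_i\to\infty$ with $n_i^4d(2^{i+1})=o(2^i)$. Put $h_i:=\lfloor2^i/n_i^4\rfloor$ and $m_i:=(n_i-1)h_i$. For large $i$, divide the epoch $[2^i+1,2^{i+1}]$ into $n_i^3$ slots of length $n_ih_i$ and a remainder of length $o(2^i)$.

In each slot follow $\eta$. If home is reached within $h_i$ cycles, call the slot usable and run a member of the sequence afresh for $m_i$ cycles. The first $n_i^2$ usable slots test each of $\pi_1,\dots,\pi_{n_i}$ exactly $n_i$ times. Later usable slots run the policy with the highest total test reward. In all remaining cycles follow $\eta$.

Since $h_i/d(2^{i+1})\to\infty$, the expected number of unusable slots is $o(n_i^3)$. For the analysis, append imaginary runs so that there are exactly $n_i^3$. Every run starts at home, so the tests are independent. By Hoeffding's inequality, with probability tending to $1$, every tested policy has its expected reward per cycle estimated to within $n_i^{-1/3}$.

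Fix $j$ and let $w:=\liminf_tV_t^{\pi_j\mu}/t$. Each run after the tests has expected reward at least $m_i(w-o(1))$. The first $s$ slots earn at least the reward of the first $s$ runs, less $m_i$ for each unusable slot. Thus cycles $2^i+1,\dots,t$ have expected reward at least $(t-2^i)w-o(2^i)$, uniformly over $t$ in the epoch. Summing over epochs shows that the loss is at most $\operatorname{loss}(\pi_j,\mu)$. Now let $j\to\infty$.

(ii) The states are home, ladder cells $j\in\mathbb N$, ray cells $(j,p)\in\mathbb N^2$, and a corridor as in Definition 6.1. At home, actions $0$ and $1$ lead to ladder cell $1$, and action $2$ stays. At ladder cell $j$, the actions $0,1,2$ lead to ladder cell $j+1$, to $(j,1)$, and to home respectively. At $(j,p)$, actions $0$ and $1$ lead to $(j,p+1)$, and action $2$ leads to corridor cell $p$.

Let $Z$ be any set of ray cells with finitely many on each ray. In the MDP $\mu_Z$, entering $(j,p)\notin Z$ pays $1-2^{-j}$ and everything else pays $0$. These MDPs are ergodic, and always playing $2$ gives recovery $d(k)=k$. Following ray $j$ forever earns $1-2^{-j}$ in the long run. Hence $v(\mu_Z)=1$ and this policy has loss $2^{-j}$.

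Suppose that $\pi$ is self-optimising for the class. We construct finite sets $\emptyset=Z_0\subseteq Z_1\subseteq\cdots$. At stage $i$ put $\gamma:=2^{-i-3}$. By Markov's inequality there is an even $T=T_i>3T_{i-1}$, where $T_0=0$, such that in $\mu_{Z_{i-1}}$ the first $T$ cycles earn at least $(1-\gamma)T$ with probability at least $1/2$.

On this event consider the visits to rays that begin by cycle $T$. Each except the last is followed by at least as many unrewarded cycles as its length, so their lengths total at most $\gamma T$. The last visit has therefore reached depth $T/2$ by cycle $T$. Its ray $j$ satisfies $i<j\le T$, because a ray with $j\le i$ would have forfeited at least $2^{-i}T/2>\gamma T$. Define

$$Z_i:=Z_{i-1}\cup\{(j,p):i<j\le T,\ T<p\le3T\}.$$

This does not affect the first $T$ cycles. On the same event in $\mu_{Z_i}$, that visit either reaches depth $3T/2$ by cycle $2T$, crossing $T/2$ cells of $Z_i$, or enters a corridor of length at least $T/2$ by then. In both cases at least $T/2$ of the first $3T$ cycles are unrewarded. Hence $\Delta_{3T}/(3T)\ge1/12$.

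Later stages do not affect these cycles. Only the stages $i<j$ alter ray $j$, so $Z:=\bigcup_iZ_i$ defines a member of the class. In it $\pi$ has loss at least $1/12$, a contradiction. □

## 8 Self-Optimising Sequences Need Not Yield Self-Optimising Policies

It remains to join the two directions. Section 5 turned a schedule into a policy, and Section 6 turned an arbitrary policy back into a schedule with almost the same loss.

**8.1 Theorem.** *For every pair of rates,*

$$\sup_{\mathcal C}\ \inf_\pi\ \sup_{\mu\in\mathcal C}\operatorname{loss}(\pi,\mu)=\lambda(d,R),$$

*where $\mathcal C$ ranges over classes of ergodic MDPs with recovery $d$ and a sequence of regret $R$. More precisely:*

*(i) Every such class admits a policy with loss at most $\lambda(d,R)$ in all its members.*

*(ii) For every $\varepsilon>0$ there is an $L$ such that every policy has loss at least $\lambda(d,R)-\varepsilon$ in $\mu_{L,\theta}$ for almost every $\theta$.*

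**Proof.** Part (i) follows from Theorem 5.2, as $v(\mu)\le1$.

For (ii), write $\lambda=\lambda(d,R)$ and assume that $\varepsilon<\lambda$, since otherwise there is nothing to prove. Choose $K$ such that $\lambda-\varepsilon/2$ is not $K$-feasible. Choose $n>4/\varepsilon$ and put $L=4n^2K$.

Let $\pi$ be any policy. By Lemma 6.3 almost every $\theta$ is typical. For such a $\theta$ put $c:=\operatorname{loss}(\pi,\mu_{L,\theta})$. Lemma 6.4 provides a schedule with

$$\limsup_{k\to\infty}\nu[k,Kd(k)]\le c+\frac1n,\qquad \liminf_{m\to\infty}\nu[KR(m),m]\ge1-c-\frac2n .$$

Thus $c+2/n$ is $K$-feasible. It must exceed $\lambda-\varepsilon/2$, and so $c>\lambda-\varepsilon$.

By Lemma 6.2 the class of all $\mu_{L,\theta}$ is among the classes considered, so it attains the supremum. □

Combining this with Lemma 4.3 gives the exact range of rates for which the step from a sequence to a single policy is always possible.

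**8.2 Corollary.** *Let $(d,R)$ be a pair of rates. Every class of ergodic MDPs with recovery $d$ and a sequence of regret $R$ admits a self-optimising policy if and only if (2) holds.*

Finally we return to finite MDPs. There a self-optimising policy always exists, but uniform convergence need not survive the passage to a single policy.

**8.3 Corollary.** *For every pair of rates and every $\varepsilon>0$ there are a constant $L$, a class $\mathcal C$ of finite deterministic ergodic MDPs of unbounded size, and policies $\eta,\pi_1,\pi_2,\dots$, such that throughout $\mathcal C$ we have $\tau_k\le Ld(k)+1$ and $\Delta_t^{\pi_m\mu}\le LR(m)+2$ for $t\le m$. However, every single policy $\pi$ satisfies*

$$\limsup_{m\to\infty}\ \sup_{\mu\in\mathcal C}\frac{\Delta_m^{\pi\mu}}m\ge\lambda(d,R)-\varepsilon .$$

**Proof.** Take $L$ from Theorem 8.1(ii). For each $\theta$ and $N$, cut the road and the library of $\mu_{L,\theta}$ at cell $N$, and cut the corridor at cell $Ld(N)$. At the last library cell every action leads home. At the last road cell, actions $0$ and $1$ stay in place and pay $1$, while action $2$ enters the corridor as before.

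These MDPs are finite and ergodic, with optimal value $1$. The bounds in the proof of Lemma 6.2 still hold if $\pi_m$ also stops reading when the library ends. The first $N$ cycles agree with those of $\mu_{L,\theta}$ under every policy. Taking $N=m$ and applying Theorem 8.1(ii) gives the result. □
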